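# Adaptive Methods for Equilibrium Problems in Hadamard Spaces without the Assumption of Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semenov and Vedel proved that two adaptive proximal algorithms converge weakly for pseudomonotone equilibrium problems of Lipschitz type in Hadamard spaces, provided that a solution exists. We study the same algorithms without this proviso. Under the remaining assumptions, either a solution exists and the iterates converge weakly to one, or each ball contains only $O(n/\log n)$ of the first $n$ iterates. In the second case the whole sequence converges to a boundary point, independent of the start, if the curvature is bounded above by a negative constant. On real-analytic Hadamard manifolds the whole extraproximal sequence tends to infinity. For monotone bifunctions of Lipschitz type in any Hadamard space, the escape rate equals the infimum of the residual, and when it is positive the iterates follow a geodesic ray up to a sublinear error.

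**Keywords**

Equilibrium problems, Hadamard space, pseudomonotonicity, adaptability, extraproximal algorithm, unsolvable problems, Busemann function

## 1. Introduction

Variational inequalities, saddle point problems and convex minimization are special cases of the equilibrium problem

$$\text{find } x\in C:\quad F(x,y)\ge 0\quad \forall y\in C, \tag{1}$$

where $F:C\times C\to\mathbb R$ vanishes on the diagonal. Two basic methods for (1) are the extraproximal algorithm and the two-stage proximal algorithm. They descend from the methods of Korpelevich [1] and Popov [2], and both have the form

$$y_n=\operatorname{prox}_{\lambda_nF(w_n,\cdot)}x_n,\qquad x_{n+1}=\operatorname{prox}_{\lambda_nF(y_n,\cdot)}x_n ,$$

with $w_n=x_n$ and $w_n=y_{n-1}$, respectively.

In Hadamard spaces the problem was studied by Khatibzadeh and Mohebbi [3, 4]. Semenov and Vedel [5] analyzed step size rules that need no Lipschitz constants, and proved weak convergence of both algorithms for pseudomonotone bifunctions of Lipschitz type. Later work develops other regularizations on Hadamard manifolds [6] and more flexible step size rules for monotone variational inequalities [7, 8]. These results concern convergence to a solution. The proofs in [5] rest on the Fejér property with respect to the solution set, and give no information when that set is empty.

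For nonexpansive mappings the unsolvable case is classical. Pazy [9] identified the escape velocity in Hilbert space. Baillon, Bruck and Reich [10] showed that orbits of averaged mappings without fixed points tend to infinity. Theorems of Denjoy–Wolff type are proved in [11, 12], and Karlsson and Margulis [13] obtained approximation by geodesic rays in nonpositive curvature. For convex functions, the escape rate is related to the least slope by Caprace and Lytchak [14] for gradient flows, and by Hirai and Sakabe [15] for gradient descent on Hadamard manifolds.

These results do not apply here, because the iteration map of a pseudomonotone problem need not be nonexpansive even on the real line. For variational inequalities in $\mathbb R^d$, Wang, Xiu and Zhang [16] obtained divergence in the unsolvable case by modifying the extragradient method so that the distance from the starting point increases. We leave the iterations of [5] unchanged.

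In this paper we keep the other assumptions of [5] and remove solvability. The results are as follows.

- In every Hadamard space, either the iterates converge weakly to a solution, or there is no solution and they tend to infinity along a set of indices of density one, with an explicit bound on the exceptions (Theorem 1). The admissible range of the parameter of the two-stage algorithm also grows from $\tau<1/3$ to $\tau<2/5$.
- In $CAT(\kappa)$ spaces with $\kappa<0$ there are no exceptional indices, and in the unsolvable case the iterates converge to a boundary point determined by $F$ (Theorem 2).
- For the extraproximal algorithm there are also no exceptional indices on real-analytic Hadamard manifolds, such as $\mathbb R^d$ and the manifold of positive definite matrices (Theorem 3).
- For monotone bifunctions in any Hadamard space we find the exact escape rate and, when it is positive, the direction of escape (Theorem 4).

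An example shows that convergence in direction can fail for a pseudomonotone problem in the plane. We do not know whether the exceptional indices in Theorem 1 can actually occur.

## 2. Preliminaries

The facts in this section can be found in [17, 18, 19]. Let $(X,d)$ be a Hadamard space and let $C\subseteq X$ be nonempty, closed and convex. The midpoint $m$ of a segment $[p,q]$ satisfies

$$d^2(x,m)\le \tfrac12d^2(x,p)+\tfrac12d^2(x,q)-\tfrac14d^2(p,q). \tag{2}$$

If $\gamma,\gamma'$ are unit speed geodesics issuing from one point, then $d(\gamma(t),\gamma'(t))/t$ is nondecreasing. If $\angle_x(p,q)\ge\pi/2$, then

$$d^2(p,q)\ge d^2(x,p)+d^2(x,q). \tag{3}$$

In a $CAT(-k^2)$ space, $k>0$, the same hypothesis gives

$$\cosh kd(p,q)\ge\cosh kd(x,p)\,\cosh kd(x,q). \tag{4}$$

If $p$ is the point of a closed convex set $K$ nearest to $x\notin K$, then $\angle_p(x,u)\ge\pi/2$ for all $u\in K\setminus\{p\}$.

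Weak convergence is understood in the sense of asymptotic centers. Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. Convex lower semicontinuous functions are weakly lower semicontinuous and bounded below on bounded sets. A family of bounded closed convex sets with the finite intersection property has a common point. By Opial's lemma, a bounded sequence $(x_n)$ converges weakly if $d(x_n,z)$ converges for each of its weak cluster points $z$.

For a convex lower semicontinuous $f:C\to\mathbb R$ and $\lambda>0$, the point
$$x^+=\operatorname{prox}_{\lambda f}x=\arg\min_{u\in C}\big(f(u)+\tfrac1{2\lambda}d^2(u,x)\big)$$
satisfies

$$2\lambda\big(f(x^+)-f(u)\big)\le d^2(x,u)-d^2(x,x^+)-d^2(x^+,u)\quad\forall u\in C. \tag{5}$$

Given $y_1,\dots,y_m\in C$ and $t$ in the standard simplex, the barycenter $\beta(t)=\arg\min_u\sum t_id^2(u,y_i)$ depends continuously on $t$. It lies in the closed convex hull of the $y_i$, and $f(\beta(t))\le\sum t_if(y_i)$.

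The boundary $\partial C$ is the set of classes of geodesic rays in $C$ at bounded distance from each other. For $x\in C$ and $\xi\in\partial C$ there is a unique ray $\gamma_{x,\xi}$ from $x$ to $\xi$. A sequence $(z_k)$ converges to $\xi$ if $d(x,z_k)\to\infty$ and the geodesics from $x$ to $z_k$ converge pointwise to $\gamma_{x,\xi}$. This notion does not depend on $x$. If $C$ is locally compact, every unbounded sequence has a subsequence converging to a point of $\partial C$.

Fix $o\in C$ and put $B_r=\{x\in C:d(o,x)\le r\}$. The Busemann function
$$b_\xi(x)=\lim_{t\to\infty}\big(d(x,\gamma_{o,\xi}(t))-t\big)$$
is convex and 1-Lipschitz. A change of $o$ changes it by a constant, and $b_\xi(\gamma_{x,\xi}(t))=b_\xi(x)-t$.

Put $(p|q)=\frac12(d(o,p)+d(o,q)-d(p,q))$. If $X$ is Gromov hyperbolic, in particular if it is $CAT(\kappa)$ with $\kappa<0$, there is $\Delta\ge0$ such that

$$d(o,[p,q])\le(p|q)+\Delta,\qquad d(\gamma_p(t),\gamma_q(t))\le\frac{\Delta t}{(p|q)}\quad\text{for }0<t\le(p|q). \tag{6}$$

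Here $\gamma_p$ is the geodesic from $o$ to $p$.

## 3. Equilibrium problems in Hadamard space

We consider problem (1) under the conditions of [5]:

1. $F(x,x)=0$ for all $x\in C$;
2. each function $F(x,\cdot)$ is convex and lower semicontinuous;
3. each function $F(\cdot,y)$ is sequentially weakly upper semicontinuous;
4. $F$ is pseudomonotone: $F(x,y)\ge0$ implies $F(y,x)\le0$;
5. $F$ is of Lipschitz type: for some $L>0$ and all $x,y,z\in C$,
$$F(x,y)\le F(x,z)+F(z,y)+L\big(d^2(x,z)+d^2(z,y)\big).$$

Condition 3 implies the following weaker one:

3°. each function $F(\cdot,y)$ is upper semicontinuous in the metric.

The solution set of (1) is denoted by $S$. It may be empty.

A point $z\in K\subseteq C$ is called a *dual solution on $K$* if $F(y,z)\le0$ for all $y\in K$. The next lemma is a form of the Ky Fan–Minty existence theorem (compare [3]). We include the proof.

**Lemma 1.** Let conditions 1, 2, 3° and 4 hold, and let $K\subseteq C$ be nonempty, closed and convex. If $K$ is bounded, there is a dual solution on $K$. Every dual solution $z$ on $K$ satisfies $F(z,y)\ge0$ for all $y\in K$.

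**Proof.** Take $y_1,\dots,y_m\in K$. The sets $\{t:F(\beta(t),y_i)\ge0\}$ are closed. Since
$$0=F(\beta(t),\beta(t))\le\sum t_iF(\beta(t),y_i),$$
each $t$ belongs to one of these sets with $t_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma they have a common point $t$, and condition 4 gives $F(y_i,\beta(t))\le0$ for all $i$. So the closed convex sets $\{z\in K:F(y,z)\le0\}$, $y\in K$, have the finite intersection property. This proves the first claim.

Let $z$ be a dual solution, $y\in K$, and $y_t=ty\oplus(1-t)z$. Then $0\le tF(y_t,y)+(1-t)F(y_t,z)\le tF(y_t,y)$. Divide by $t$ and let $t\downarrow0$. ■

For $\alpha\ge0$, let $S_\infty(\alpha)$ be the set of all $\xi\in\partial C$ such that

$$F(y,\gamma_{x,\xi}(t))\le F(y,x)-\alpha t\quad\forall x,y\in C,\ t\ge0. \tag{7}$$

The points of $S_\infty(0)$ play the role of dual solutions at infinity. The next two lemmas use only condition 2.

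**Lemma 2.** Suppose that $z_k\to\xi\in\partial C$ and $\limsup_kF(y,z_k)/d(o,z_k)\le-\alpha$ for every $y\in C$. Then $\xi\in S_\infty(\alpha)$.

**Proof.** Let $u_k$ be the point of $[x,z_k]$ at distance $t$ from $x$, and put $t_k=t/d(x,z_k)$. Then $F(y,u_k)\le(1-t_k)F(y,x)+t_kF(y,z_k)$ and $u_k\to\gamma_{x,\xi}(t)$. Lower semicontinuity gives (7). ■

**Lemma 3.** Let $\xi\in S_\infty(\alpha)$ and $x^+=\operatorname{prox}_{\lambda F(y,\cdot)}x$, where $x,y\in C$. Then

$$b_\xi(x^+)\le b_\xi(x)-\alpha\lambda,\qquad b_\xi(x^+)\le b_\xi(x')\le b_\xi(x)\quad\forall x'\in[x,x^+]. \tag{8}$$

If $X$ is a $CAT(-k^2)$ space, then also

$$b_\xi(x^+)\le b_\xi(x)-k^{-1}\log\cosh kd(x,x^+). \tag{9}$$

**Proof.** Let $\gamma=\gamma_{x^+,\xi}$. By (5) and (7),
$$d^2(x,\gamma(t))\ge d^2(x,x^+)+t^2+2\alpha\lambda t.$$
Letting $t\to\infty$ gives the first inequality in (8).

The same estimate shows that $x^+$ is the point of $\gamma$ nearest to $x$. Hence $\angle_{x^+}(x',\gamma(t))\ge\pi/2$ for $x'\in[x,x^+]\setminus\{x^+\}$. Letting $t\to\infty$ in (3) and (4), we obtain $b_\xi(x^+)\le b_\xi(x')$ and (9). Finally, $b_\xi(x')\le b_\xi(x)$ by convexity. ■

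## 4. Adaptive algorithms

We recall the two algorithms of [5]. Their stopping tests are omitted, so that the sequences are infinite.

**Algorithm 1.**

**Initialization.** Take $x_1\in C$, $\tau\in(0,1)$ and $\lambda_1>0$. Put $n=1$.

**Step 1.** With $w_n=x_n$, compute $y_n=\operatorname{prox}_{\lambda_nF(w_n,\cdot)}x_n$.

**Step 2.** Compute $x_{n+1}=\operatorname{prox}_{\lambda_nF(y_n,\cdot)}x_n$.

**Step 3.** With $\Gamma_n=F(w_n,x_{n+1})-F(w_n,y_n)-F(y_n,x_{n+1})$, put

$$\lambda_{n+1}=\begin{cases}\lambda_n,&\Gamma_n\le0,\\[2pt] \min\Big\{\lambda_n,\ \dfrac\tau2\,\dfrac{d^2(w_n,y_n)+d^2(y_n,x_{n+1})}{\Gamma_n}\Big\},&\Gamma_n>0.\end{cases}$$

Increase $n$ by one and return to Step 1.

**Algorithm 2.** Take $x_1,y_0\in C$, $\tau\in(0,\frac25)$ and $\lambda_1>0$. Perform the same steps with $w_n=y_{n-1}$.

By condition 5, $\lambda_n$ decreases to a limit $\lambda\ge\min\{\lambda_1,\tau/(2L)\}$. Hence $\tau_n:=\tau\lambda_n/\lambda_{n+1}\to\tau$. From now on $o=x_1$, and

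$$q_n=d(x_n,y_n),\qquad p_n=d(y_n,x_{n+1}),\qquad \ell_n=d(x_n,x_{n+1}).$$

The following estimate holds for an arbitrary comparison point.

**Lemma 4.** Let conditions 1, 2 and 5 hold. For either algorithm there are $n_0$, $c\in(0,1)$ and numbers $E_n\ge0$ such that, with $\delta_n^2=p_n^2+q_n^2+E_n$,

$$d^2(x_{n+1},u)+E_{n+1}\le d^2(x_n,u)+E_n-c\,\delta_n^2+2\lambda_nF(y_n,u) \tag{10}$$

for all $u\in C$ and $n\ge n_0$. Moreover, $\ell_n\to0$ implies $\delta_n\to0$. For Algorithm 1 we have $E_n=0$, and $p_n\le sq_n$ for some $s<1$ and all $n\ge n_0$.

**Proof.** Put $r_n=d(w_n,y_n)$. Step 3 gives $2\lambda_n\Gamma_n\le\tau_n(r_n^2+p_n^2)$. Apply (5) to Step 1 with comparison point $x_{n+1}$, and to Step 2 with comparison point $u$. Adding, we get

$$d^2(x_{n+1},u)\le d^2(x_n,u)-q_n^2-p_n^2+\tau_n(r_n^2+p_n^2)+2\lambda_nF(y_n,u). \tag{11}$$

The choice $u=y_n$ yields

$$(2-\tau_n)p_n^2\le\tau_nr_n^2. \tag{12}$$

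For Algorithm 1, $r_n=q_n$. Choose $c$ and $n_0$ with $\tau_n\le1-c$ for $n\ge n_0$. Then (11) gives (10), and (12) gives $p_n\le sq_n$ with $s<1$. In particular, $(1-s)q_n\le\ell_n$.

For Algorithm 2, $r_n\le p_{n-1}+q_n$. Choose $c$ and $n_0\ge2$ with $\frac52\tau_n\le1-2c$ for $n\ge n_0$. Add the nonnegative number $\frac14(\tau_nr_n^2-(2-\tau_n)p_n^2)$ to the right side of (11). The terms containing $p_n,q_n,r_n$ become

$$-q_n^2-\big(\tfrac32-\tfrac54\tau_n\big)p_n^2+\tfrac54\tau_nr_n^2\le-2cq_n^2-p_n^2+(1-2c)p_{n-1}^2 .$$

This gives (10) with $E_n=(1-c)p_{n-1}^2$. By (12), $p_n\le sr_n$ with $s<\frac12$. Since $q_n\le\ell_n+p_n$, it follows that
$$p_n\le\tfrac s{1-s}(p_{n-1}+\ell_n),\qquad \tfrac s{1-s}<1.$$
So $\ell_n\to0$ implies $p_n\to0$ and $q_n\to0$. ■

**Remark 1.** In [5], Algorithm 2 is treated for $\tau<\frac13$. The value $\frac25$ corresponds to the step bound $1/(2L_A)$ known for Popov's method with an $L_A$-Lipschitz operator [20].

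**Lemma 5.** Let conditions 1–5 hold. If $(x_{n_k})$ is bounded and $\delta_{n_k}\to0$, then every weak cluster point of $(x_{n_k})$ belongs to $S$.

**Proof.** Such a point $z$ is also a weak cluster point of $(y_{n_k})$. By (10), $\liminf_kF(y_{n_k},u)\ge0$ for each $u\in C$. Condition 3 gives $F(z,u)\ge0$. ■

The next lemma replaces the Fejér property. It bounds the sum of squared steps between two returns to a ball. The bound involves only the longest time between consecutive returns, and not the number of returns.

**Lemma 6.** Let conditions 1–5 hold and let $r>0$. There is $K=K(r,c)$ with the following property. If $n_0\le m_0<m_1<\dots<m_j$, all $x_{m_i}\in B_r$, and all $m_{i+1}-m_i\le G$, then

$$\Sigma:=\sum_{n=m_0}^{m_j-1}\delta_n^2\le K(E_{m_0}+G).$$

**Proof.** For $m_i\le n<m_{i+1}$ we have

$$d(o,y_n)\le r+\sum_{l=m_i}^{n}(q_l+p_l)\le r+\sqrt{2G\Sigma}=:R .$$

Let $z$ be a dual solution on $B_R$. Then $F(y_n,z)\le0$ for $m_0\le n<m_j$. Summing (10) with $u=z$, we obtain

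$$c\Sigma\le E_{m_0}+d^2(x_{m_0},z)-d^2(x_{m_j},z)\le E_{m_0}+4r(r+R)=E_{m_0}+8r^2+4r\sqrt{2G\Sigma}.$$

The last term is at most $c\Sigma/2+16r^2G/c$, and $G\ge1$. ■

We can now prove the main result.

**Theorem 1.** Let $X$ be a Hadamard space, let $C\subseteq X$ be nonempty, closed and convex, and let $F$ satisfy conditions 1–5. Let $(x_n)$, $(y_n)$ be generated by Algorithm 1 or Algorithm 2. Then exactly one of the following holds.

(a) $S\ne\varnothing$. The sequences $(x_n)$ and $(y_n)$ converge weakly to the same point of $S$, and $p_n,q_n\to0$.

(b) $S=\varnothing$. For every $r>0$,

$$\#\{k\le n:\ d(x_k,x_1)\le r\}=O\Big(\frac n{\log n}\Big). \tag{13}$$

Consequently, $d(x_n,x_1)\to\infty$ along a set of indices of density one.

**Proof.** Let $S\neq\varnothing$; here we argue as in [5]. For $z\in S$ we have $F(y_n,z)\le0$. By (10), $\delta_n\to0$ and $d(x_n,z)$ converges. Lemma 5 and Opial's lemma give (a).

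Let $S=\varnothing$ and fix $r$. By Lemma 5 there are $\eta>0$ and $n_1\ge n_0$ such that $\delta_k^2\ge\eta$ whenever $k\ge n_1$ and $x_k\in B_r$. Call such indices *visits*. We may assume that there are infinitely many. Let $N\ge4$ be the number of visits not exceeding $n$. The constants $K_1,K_2$ below do not depend on $n$.

Apply Lemma 6 to all these visits, with $G=n$. Since $E_k\le\delta_k^2$, the sum of $E_k$ over the first $N-1$ visits is at most $K_1n$. Put $A=2K_1n/N$, and call a visit $k\le n$ *good* if $E_k\le A$. The number $M$ of good visits is at least $N/2-1$.

For an integer $G\ge A$, let $\nu(G)$ be the number of gaps longer than $G$ between consecutive good visits. These gaps split the good visits into $\nu(G)+1$ blocks. If a block has $j+1$ elements, Lemma 6 gives
$$j\eta\le K(A+G)\le2KG.$$
So each block has at most $K_2G$ elements, where $K_2=1+2K/\eta$. Thus

$$\nu(G)+1\ge\frac M{K_2G}.$$

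The total length of the gaps is at most $n$, so $\sum_{G\ge1}\nu(G)\le n$. Summing over the integers $G$ with $A\le G\le n$, and using $N\le n$, we find

$$2n\ge\frac M{K_2}\log\frac n{A+1}\ge\frac M{K_2}\log\frac N{2K_1+1}.$$

Hence $N\log N=O(n)$, which is (13). The last assertion follows from (13) for $r=1,2,\dots$ by the usual diagonal argument. ■

**Remark 2.** In particular, (1) is solvable if and only if some bounded subsequence of $(x_n)$ has an index set of positive upper density.

## 5. Behavior of the algorithms at infinity

We first consider negative curvature. The construction of $\xi$ from solutions on growing balls follows the classical proof of the Denjoy–Wolff theorem; see [11, 12] for its metric versions. Local compactness is not assumed.

**Theorem 2.** Under the assumptions of Theorem 1, let $S=\varnothing$ and let $X$ be Gromov hyperbolic. Then $S_\infty(0)$ consists of one point $\xi$, and $x_n\to\xi$ along a set of indices of density one. If $X$ is a $CAT(\kappa)$ space with $\kappa<0$, then the whole sequences $(x_n)$ and $(y_n)$ converge to $\xi$.

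**Proof.** Let $z_k$ be a dual solution on $B_k$. We claim that $d(o,[z_j,z_k])\to\infty$ as $j,k\to\infty$. Otherwise there is a bounded sequence $m_i\in[z_{j_i},z_{k_i}]$ with $j_i,k_i\to\infty$. For each $y\in C$, convexity gives $F(y,m_i)\le0$ for large $i$. A weak cluster point of $(m_i)$ is then a dual solution on $C$, and it lies in $S$ by Lemma 1. This contradiction proves the claim.

By (6), the geodesics from $o$ to $z_k$ converge pointwise to a ray. Its endpoint belongs to $S_\infty(0)$ by Lemma 2.

Now let $\xi$ be any point of $S_\infty(0)$. By (8), $(b_\xi(x_n))$ is nonincreasing and
$$b_\xi(y_n)\le b_\xi(x_n)\le0.$$
If $b_\xi(u)\le0$, then
$$\lim_{t\to\infty}(u|\gamma_{o,\xi}(t))=\tfrac12\big(d(o,u)-b_\xi(u)\big)\ge\tfrac12d(o,u).$$
By (6), every subsequence of $(x_n)$ or $(y_n)$ that tends to infinity therefore converges to $\xi$. Together with Theorem 1, this gives convergence along a set of density one and the uniqueness of $\xi$.

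Let $X$ be $CAT(\kappa)$ with $\kappa<0$, and suppose that $(x_n)$ or $(y_n)$ has a bounded subsequence. Then $(b_\xi(x_n))$ is bounded below, and (9) gives $\ell_n\to0$. By Lemma 4, $\delta_n\to0$, so $(x_n)$ has a bounded subsequence in either case. Lemma 5 then gives $S\ne\varnothing$, a contradiction. ■

In spaces that contain flats, (9) is not available. For analytic manifolds, which include all symmetric spaces of noncompact type, we use the rigidity of flat strips instead.

**Theorem 3.** Let $X$ be a finite-dimensional real-analytic Hadamard manifold. Let $C\subseteq X$ be nonempty, closed and convex, let conditions 1–5 hold, and let $S=\varnothing$. Then the sequence generated by Algorithm 1 satisfies $d(x_n,x_1)\to\infty$.

**Proof.** Suppose that $(x_n)$ has a bounded subsequence. By (8), for every $\xi\in S_\infty(0)$ the sequence $(b_\xi(x_n))$ decreases to a finite limit. Recall that on $X$ the function $b_\xi$ is differentiable, with gradient $-\gamma'_{x,\xi}(0)$ at $x$.

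*Step 1: $(q_n)$ is bounded along every bounded subsequence of $(x_n)$.* Suppose that $x_n\to w$ and $q_n\to\infty$ along a subsequence. Let $z_n$ be a dual solution on $\{u\in C:d(u,x_n)\le q_n\}$, and put $D_n=d(x_n,z_n)\le q_n$. By (10),
$$d^2(x_{n+1},z_n)\le D_n^2-cq_n^2.$$
Hence $D_n\to\infty$, and $\ell_n\ge(1-s)q_n\to\infty$ by Lemma 4. Since an angle does not exceed its comparison angle,

$$\cos\angle_{x_n}(x_{n+1},z_n)\ge\frac{\ell_n^2+cq_n^2}{2D_n\ell_n}\ge\sqrt c .$$

Pass to a further subsequence along which $z_n\to\xi\in\partial C$ and the segments $[x_n,x_{n+1}]$ converge to a ray $\sigma$ from $w$. By Lemma 2, $\xi\in S_\infty(0)$. The angle between $\sigma$ and $\gamma_{w,\xi}$ is acute, so $b_\xi(\sigma(t))<b_\xi(w)$ for some $t>0$. But (8) gives
$$b_\xi(w)=\lim b_\xi(x_{n+1})\le b_\xi(\sigma(t)),$$
a contradiction.

*Step 2: a limit trajectory.* By Step 1, the bound $p_n\le sq_n$, and a diagonal argument, there is a subsequence $(n_k)$ with $x_{n_k+j}\to\bar x_j$ and $y_{n_k+j}\to\bar y_j$ for all $j\ge0$. Put $\bar\delta_j^2=d^2(\bar x_j,\bar y_j)+d^2(\bar y_j,\bar x_{j+1})$. By (10) and upper semicontinuity,

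$$d^2(\bar x_{j+1},u)\le d^2(\bar x_j,u)-c\bar\delta_j^2+2\lambda F(\bar y_j,u)\quad\forall u\in C. \tag{14}$$

Let $Y\subseteq C$ be the closed convex hull of the points $\bar x_j$. We show that $b_\xi$ is constant on $Y$ for every $\xi\in S_\infty(0)$.

By (8) and the convergence of $b_\xi(x_n)$, the function $b_\xi$ has one and the same constant value on all segments $[\bar x_j,\bar x_{j+1}]$. Let $\gamma_j:\mathbb R\to X$ be the geodesic line extending $\gamma_{\bar x_j,\xi}$. If $\bar x_j\ne\bar x_{j+1}$, both $\gamma_j$ and $\gamma_{j+1}$ meet the segment at right angles. Two asymptotic rays whose angles with the joining segment sum to $\pi$ bound a flat half-strip [18, II.9.3]. So $d^2(\gamma_j(t),\gamma_{j+1}(t))$ is constant for $t\ge0$. This function is real-analytic, so it is constant on $\mathbb R$.

Thus all the $\gamma_j$ are parallel to $\gamma_0$. The union of the lines parallel to $\gamma_0$ is convex and splits isometrically as $P\times\mathbb R$ [18, II.2.14]. On this union $b_\xi$ equals minus the second coordinate, up to a constant. The points $\bar x_j$ therefore lie in a single convex slice $P\times\{t_0\}$, and $b_\xi$ is constant on $Y$.

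*Step 3: a contradiction.* For integers $k,J\ge1$ put $\Sigma_J=\sum_{j<J}\bar\delta_j^2$. The set
$$\{u\in C:d(u,Y)\le k+\Sigma_J^{1/2}\}$$
is closed and convex. It contains $\bar y_0,\dots,\bar y_{J-1}$ and all points of $C$ within distance $k$ of $\bar x_0$. Intersect it with a ball large enough to keep these points, and let $z$ be a dual solution on the intersection. Put $D=d(\bar x_0,z)$ and $h=d(z,Y)$. By (14),

$$d^2(\bar x_j,z)+c\Sigma_j\le D^2\qquad(1\le j\le J). \tag{15}$$

If $D\le k^2$ for every $J$, then $(\bar x_j)$ is bounded and $\bar\delta_j\to0$. In that case (14) produces a solution, as in Lemma 5. So for each $k$ we can choose $J$ with $D>k^2$. Denote the corresponding $z,D,h$ by $z_k,D_k,h_k$.

By (15), $c\Sigma_J\le D_k^2-h_k^2$. Hence $a_k=h_k/D_k\in[0,1]$ satisfies
$$a_k\le\frac1k+\sqrt{\frac{1-a_k^2}c}.$$
Along a subsequence, $a_k\to a<1$ and $z_k\to\xi$, where $\xi\in S_\infty(0)$ by Lemma 2. Convexity of $d(\cdot,Y)$ on $[\bar x_0,z_k]$ gives $d(\gamma_{\bar x_0,\xi}(1),Y)\le a<1$.

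On the other hand, $b_\xi$ is 1-Lipschitz and constant on $Y$, and its value at $\gamma_{\bar x_0,\xi}(1)$ is smaller than that constant by $1$. So this distance is at least $1$. ■

We turn to monotone bifunctions, that is, those with $F(x,y)+F(y,x)\le0$. Call $z\in C$ an *$\varepsilon$-solution* if $F(z,y)\ge-\varepsilon d(z,y)$ for all $y\in C$. Put

$$\rho=\inf\{\varepsilon>0:\ \text{an $\varepsilon$-solution exists}\},\qquad \Lambda_n=\sum_{k<n}\lambda_k .$$

For $F(x,y)=f(y)-f(x)$, the number $\rho$ is the infimum of the slope of $f$. The midpoint argument below is modeled on [13, 14].

**Theorem 4.** Let $X$ be a Hadamard space, let $C\subseteq X$ be nonempty, closed and convex, and let $F$ be monotone and satisfy conditions 1, 2, 3° and 5. Then $\rho<\infty$, and for both algorithms

$$d(x_n,x_1)\ge\rho\Lambda_n\ \ \text{for all }n,\qquad\lim_{n\to\infty}\frac{d(x_n,x_1)}{\Lambda_n}=\rho,\qquad d(x_n,y_n)=o(n). \tag{16}$$

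If $\rho>0$, then $S_\infty(\alpha)=\varnothing$ for $\alpha>\rho$, the set $S_\infty(\rho)$ consists of one point $\xi$, and

$$d\big(x_n,\gamma_{x_1,\xi}(\rho\Lambda_n)\big)=o(n). \tag{17}$$

In particular, in this case $(x_n)$ and $(y_n)$ converge to $\xi$.

**Proof.** *Step 1: construction of $\xi$.* Suppose that $\rho>0$, and let $0<\varepsilon<\rho$. The bifunction
$$F_\varepsilon(x,y)=F(x,y)+\varepsilon\big(d(o,y)-d(o,x)\big)$$
is monotone and satisfies conditions 1, 2 and 3°. Let $z$ be its dual solution on $B_k$. By Lemma 1, $F_\varepsilon(z,\cdot)\ge0$ on $B_k$.

If $d(o,z)<k$, convexity extends this inequality to all of $C$. Then $z$ is an $\varepsilon$-solution, which is impossible. Hence

$$d(o,z)=k,\qquad F(y,z)\le\varepsilon\big(d(o,y)-k\big)\quad\forall y\in B_k. \tag{18}$$

Taking $k=1$ and $y=o$, we see that $\rho\le-\inf_{B_1}F(o,\cdot)<\infty$.

Choose $\varepsilon_k\uparrow\rho$ and points $z_k$ satisfying (18) with $\varepsilon=\varepsilon_k$. Let $\gamma_k$ be the geodesic from $o$ to $z_k$. Now fix $\varepsilon>\rho$ and an $\varepsilon$-solution $u$. For $k\ge\max\{t,d(o,u)\}$, convexity and (18) give
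$$F(u,\gamma_k(t))\le|F(u,o)|+\rho\,d(o,u)-\varepsilon_kt .$$

Let $m$ be the midpoint of $[\gamma_j(t),\gamma_k(t)]$. Since $F(u,m)\ge-\varepsilon(d(o,u)+d(o,m))$, we obtain for large $j,k$
$$\varepsilon\,d(o,m)\ge t\min\{\varepsilon_j,\varepsilon_k\}-M,$$
where $M$ does not depend on $t,j,k$. By (2), for $0<t'\le t$ and $t>M/\rho$,

$$\limsup_{j,k\to\infty}\frac{d^2(\gamma_j(t'),\gamma_k(t'))}{t'^2}\le\limsup_{j,k\to\infty}\frac{d^2(\gamma_j(t),\gamma_k(t))}{t^2}\le4\Big(1-\frac{(\rho-M/t)^2}{\varepsilon^2}\Big).$$

Let $t\to\infty$ and then $\varepsilon\downarrow\rho$. It follows that $(\gamma_k(t'))$ is a Cauchy sequence for each $t'$. So $z_k\to\xi\in\partial C$, and $\xi\in S_\infty(\rho)$ by (18) and Lemma 2.

If $S_\infty(\alpha)\ne\varnothing$, then (7) with $x=y=u$ gives $\alpha\le\varepsilon$ for every $\varepsilon>\rho$. Thus $\alpha\le\rho$.

*Step 2: the escape rate.* If $\rho>0$, Lemma 3 gives

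$$b_\xi(x_n)\le-\rho\Lambda_n\quad\text{for every }\xi\in S_\infty(\rho). \tag{19}$$

Hence $d(x_n,o)\ge\rho\Lambda_n$. For $\rho=0$ this inequality is trivial.

Let $u$ be an $\varepsilon$-solution with $\varepsilon>\rho$, and put $V_n=(d^2(x_n,u)+E_n)^{1/2}$. By monotonicity,
$$F(y_n,u)\le\varepsilon d(u,y_n)\le\varepsilon(V_n+q_n).$$
So (10) gives, for $n\ge n_0$,

$$V_{n+1}^2+\tfrac c2q_n^2\le V_n^2+2\lambda_n\varepsilon V_n+2\lambda_n^2\varepsilon^2/c . \tag{20}$$

For $T>0$ put $W_n=\max\{V_n,T\}$. Then (20) implies
$$W_{n+1}\le W_n+\lambda_n\Big(\varepsilon+\frac{\lambda_1\varepsilon^2}{cT}\Big).$$
As $T$ is arbitrary, $\limsup V_n/\Lambda_n\le\varepsilon$.

A change of $u$ changes $V_n$ by a bounded amount, so this upper limit is at most $\rho$. Together with the lower bound, this shows that both $V_n/\Lambda_n$ and $d(x_n,o)/\Lambda_n$ tend to $\rho$. Since $\Lambda_n/n\to\lambda>0$, inequality (20) now gives $q_n^2=o(n^2)$. This proves (16).

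*Step 3: the direction.* Let $\rho>0$ and $\xi\in S_\infty(\rho)$. The point $\gamma_{o,\xi}(t)$ is the point of the closed convex set $\{b_\xi\le-t\}$ nearest to $o$. By (19) and (3),

$$d^2\big(x_n,\gamma_{o,\xi}(\rho\Lambda_n)\big)\le d^2(x_n,o)-\rho^2\Lambda_n^2=o(n^2).$$

This is (17). By convexity of the metric, (16) and (17) imply $x_n\to\xi$ and $y_n\to\xi$. The argument applies to every point of $S_\infty(\rho)$, so that point is unique. ■

**Remark 3.** By (16), the computable ratio $d(x_n,x_1)/\Lambda_n$ is an upper bound for $\rho$ at every iteration $n\ge2$, and it converges to $\rho$. When $\rho>0$, the point $\xi$ certifies through (7) that no $\varepsilon$-solution exists for $\varepsilon<\rho$.

## 6. The algorithms for variational inequalities

Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, with normal cone $N_C$. Let $A:C\to H$ and $F(x,y)=(Ax,y-x)$. The iterations become

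$$y_n=P_C(x_n-\lambda_nAw_n),\qquad x_{n+1}=P_C(x_n-\lambda_nAy_n).$$

Theorem 4 gives the following analogue of Pazy's theorem [9].

**Theorem 5.** Let $A$ be monotone and Lipschitz continuous. Then, for both algorithms, $(x_n-x_1)/\Lambda_n\to-v$ in norm, where $v$ is the element of least norm in the closure of the range of $A+N_C$.

**Proof.** Conditions 1, 2, 3° and 5 hold. A point $z$ is an $\varepsilon$-solution exactly when $\operatorname{dist}(0,Az+N_C(z))\le\varepsilon$. So $\rho$ is the distance from $0$ to the range of $A+N_C$. If $\rho=0$, the claim is (16).

If $\rho>0$, then $\xi$ is represented by a unit recession direction $e$ of $C$, and (17) gives $(x_n-x_1)/\Lambda_n\to\rho e$. By (7), $(Ay,e)\le-\rho$ for all $y\in C$. Hence every $g$ in the range satisfies $(g,e)\le-\rho$, and therefore
$$\|g+\rho e\|^2\le\|g\|^2-\rho^2.$$
Thus $v=-\rho e$. ■

Convergence in direction can fail for nonexpansive iterations [21]. The next example shows that it can fail for our algorithms, even when $\rho>0$. So hyperbolicity cannot be dropped from Theorem 2, and monotonicity cannot be replaced by pseudomonotonicity in Theorem 4.

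**Example.** Let $C=\{(a,b)\in\mathbb R^2:|b|\le a\}$ and $g(s)=\frac14\sin\log\log(s+e)$ for $s\ge0$. For $x=(a,b)\in C$ put
$$\psi_x(s)=a+g(s)b-s.$$
This function is positive for $s<3a/4$ and negative for $s>5a/4$. Between these values its derivative is at most $-2/3$. So it has a unique zero $s(x)$, and the function $x\mapsto s(x)$ is Lipschitz continuous.

Put $Ax=-(1,g(s(x)))$. Then $F(x,y)=-\psi_y(s(x))$, which has the sign of $s(x)-s(y)$. Hence conditions 1–5 hold. Since $x-Ax\in C$ and $\|Ax\|\ge1$ for all $x\in C$, we have $S=\varnothing$ and $\rho\ge1$.

The projections are never active, so $x_{n+1}=x_n+\lambda_n(1,g(s(y_n)))$. Write $x_n=(a_n,b_n)$. Then $a_n=a_1+\Lambda_n$, and $s(y_n)/n$ eventually stays in a compact subset of $(0,\infty)$. For each fixed $\theta\in(0,1)$, it follows that $g(s(y_k))-g(n)\to0$ uniformly in $\theta n\le k\le n$. Therefore $b_n/a_n-g(n)\to0$, and $x_n/\|x_n\|$ does not converge.

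## 7. Conclusions

For pseudomonotone problems of Lipschitz type satisfying conditions 1–5, the adaptive algorithms of [5] distinguish solvable from unsolvable problems in every Hadamard space. They converge weakly in the first case and tend to infinity along a set of density one in the second. The whole sequence tends to infinity in $CAT(\kappa)$ spaces with $\kappa<0$, where it converges to a boundary point, and for Algorithm 1 on real-analytic Hadamard manifolds. For monotone problems the algorithms also determine the infimum of the residual and, when it is positive, a certificate of unsolvability.

Two questions remain open. The first is whether an unsolvable problem satisfying conditions 1–5 can generate a bounded subsequence in some Hadamard space. The second is whether Theorem 3 holds for Algorithm 2.
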